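# Kernel regression under long-range dependent errors for an arbitrary design

Claude

*Autonomous unpublished manuscript*

We determine the possible limiting distributions of the Nadaraya–Watson estimator when the design points, and the order in which they are visited, are arbitrary. The errors are functions of the design point and of a Gaussian sequence whose correlations vary regularly with index $-\alpha$. They depend on the design point continuously in mean square, and their Hermite rank is $m<1/\alpha$ at the points of estimation and at least $m$ nearby. The kernel is non-negative, bounded and compactly supported, and the sum of the squared weights diverges.

Every limit point of the standardized estimator is then the sum of a Gaussian vector and at most countably many independent Hermite integrals. For $m\ge2$, asymptotic normality at a point is equivalent to a Lindeberg-type condition on intervals of time. At a single point, every law so described is obtained by reordering one regular grid. The smoothing dichotomy known for independent designs follows from conditions on single design points and on pairs of them. It therefore holds for pairwise independent designs with a positive continuous density. For the design $i\theta \bmod 1$, at one point and near the critical bandwidth, it holds or fails according as the Diophantine type of $\theta$ is below or above $1/(1-m\alpha)$.

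*Keywords:* arbitrary designs; Hermite processes; kernel estimators; Lindeberg condition; long-range dependence; profile decomposition; smoothing dichotomy

## 1. Introduction

Let $\{Z_i\}_{i\in\mathbb Z}$ be a stationary sequence of jointly Gaussian standard normal variables, put $Z=Z_0$, and suppose that

$$r(i)=E(Z_0Z_i)=i^{-\alpha}L(i),\qquad i=1,2,\dots, \tag{1.1}$$

where $0<\alpha<1$ and $L$ is slowly varying and ultimately positive. Let $X_{n1},\dots,X_{nn}$ be any points of $\mathbb R^d$, the $i$th of which is visited at time $i$. We wish to estimate $g$ from the observations

$$Y_{ni}=g(X_{ni})+G(Z_i,X_{ni}),\qquad i=1,\dots,n, \tag{1.2}$$

where $G$ is a Borel function. Errors of this form go back to Cheng and Robinson (1994). The design is deterministic unless we say otherwise.

Two designs are well understood. For the ordered grid $X_{ni}=i/n$, kernel estimators converge slowly (Hall and Hart 1990), and their limits are integrals with respect to a Hermite process (Csörgő and Mielniczuk 1995). For independent and identically distributed design points, Csörgő and Mielniczuk (1999) discovered the *smoothing dichotomy*. The limit is Gaussian white noise for small bandwidths, a single Hermite variable for large ones, and the convolution of the two on the borderline. They attribute the contrast to the times at which the design falls in the kernel window, which are consecutive in one case and scattered in the other.

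This explanation invites two questions. What can the limit be if these times are arranged in any other way? And which property of the random design is responsible for the dichotomy?

We answer both under conditions $\mathbb C_1$–$\mathbb C_3$ of Section 2, which place no restriction on the order of the design points. Theorem 1 gives the form of all limit points and shows how to read them off the design. Theorem 2 gives a necessary and sufficient condition for asymptotic normality. Theorem 3 shows that, at a single point, the list of limits cannot be shortened. Theorem 4 derives the dichotomy from two counting conditions. Theorems 5 and 6 apply it to random designs controlled only through their bivariate densities and to a deterministic design.

Informally, the mechanism is as follows. If a time interval of length $\ell$ carries kernel weight $w$, it contributes at least about $w^2r^m(\ell)$ to the variance of the weighted sum of the errors, $m$ being their Hermite rank. When this is a fixed share of the whole variance, the interval contributes a Hermite integral to the limit. Intervals of very different lengths, or far apart relative to their lengths, contribute independently, and what remains is Gaussian. For the random design, the only intervals that can matter are those comparable with the whole period of observation. This is why only one Hermite variable appears there.

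The dichotomy was extended to moving-average errors, and to dependent designs generated by moving averages, by Csörgő and Mielniczuk (2000), Mielniczuk and Wu (2004) and Kulik and Lorek (2011). Bryk and Mielniczuk (2008) studied a randomly permuted fixed design. For linear processes, Robinson (1997) and Abadir *et al.* (2014) proved central limit theorems with very general weights. For nonlinear functions of Gaussian processes, sufficient conditions for normality were given by Breuer and Major (1983), Bardet and Surgailis (2013) and Ivanov *et al.* (2013). Limit theorems for weights of a fixed shape on a single time scale are due to Pipiras and Taqqu (2000) and Maejima and Tudor (2007). We know of no earlier description of all the limits for arbitrary weights, nor of a necessary and sufficient condition for normality that can be read off such weights.

Several ideas in the proofs are borrowed. The successive extraction of scales and locations is modelled on the profile decomposition of Gérard (1998), and Lemma 2 plays the part that a refined Sobolev inequality plays there. Normality and independence are deduced from the contraction criteria of Nualart and Peccati (2005), Peccati and Tudor (2005), Nourdin and Rosiński (2014) and Nourdin *et al.* (2016). That a limit in the second Wiener chaos splits into a normal part and an independent quadratic part is known in the abstract; see Nourdin and Poly (2012).

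## 2. Results and discussion

Fix distinct points $x_1,\dots,x_l\in\mathbb R^d$. For $a=1,\dots,l$, the Nadaraya–Watson estimator is

$$\hat g_n(x_a)=\frac1{W_n^a}\sum_{i=1}^n w_{ni}^aY_{ni},\qquad w_{ni}^a=K\Big(\frac{x_a-X_{ni}}{b_n}\Big),\qquad W_n^a=\sum_{i=1}^n w_{ni}^a .$$

We set $w^a_{ni}=0$ for all other integers $i$, and drop the index $a$ when $l=1$. With $H_k$ denoting the $k$th Hermite polynomial, put $c_k(x)=E\{G(Z,x)H_k(Z)\}$. Our standing conditions are these.

- $\mathbb C_1$: $K$ is a bounded non-negative Borel function vanishing outside $[-1,1]^d$, and $b_n\to0$.
- $\mathbb C_2$: there is an $m\in\mathbb N$ with $\beta:=m\alpha<1$ such that, for each $a$, we have $E\{G^2(Z,x_a)\}<\infty$, $c_m(x_a)\ne0$, $c_0=\dots=c_{m-1}=0$ near $x_a$, and $E[\{G(Z,x)-G(Z,x_a)\}^2]\to0$ as $x\to x_a$.
- $\mathbb C_3$: $\sum_i(w_{ni}^a)^2\to\infty$ for each $a$.

The bias does not depend on the order of the design points, so we centre at the expectation and assume nothing about $g$. Let $s_n^a$ be the standard deviation of $W_n^a\hat g_n(x_a)$, and put

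$$T_n^a=\frac{\hat g_n(x_a)-E\hat g_n(x_a)}{[\operatorname{var}\hat g_n(x_a)]^{1/2}},\qquad u_{ni}^a=\frac{w_{ni}^a}{s_n^a},\qquad e_a=\frac{c_m(x_a)}{\sqrt{m!}},$$

and $\mathbf T_n=(T_n^1,\dots,T_n^l)$.

The function $\gamma(t)=\sup\{|r(i)|^m: i\ge0,\ i\ge t-1\}$ is positive and non-increasing, equals 1 on $[0,1]$, and satisfies $\gamma(t)\sim t^{-\beta}L^m(t)$. For finitely supported real sequences $u,v$ define

$$\mathcal E(u,v)=\sum_{i,i'}|u_i||v_{i'}|\gamma(|i-i'|),\qquad \mathcal E(u)=\mathcal E(u,u),\qquad \Lambda(u)=\sup_I|u(I)|\,\gamma^{1/2}(|I|).$$

Here $I$ runs over the finite intervals of integers, $|I|$ is the number of elements of $I$, and $u(I)=\sum_{i\in I}u_i$. We show in (4.4) that $\operatorname{var}\hat g_n(x_a)\asymp\mathcal E(w_n^a)/(W_n^a)^2$ for every design.

To describe the limits, let $\mathcal M$ be the set of non-negative Radon measures $\mu$ on $\mathbb R$ with $\|\mu\|^2=\langle\mu,\mu\rangle<\infty$, where

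$$\langle\mu,\mu'\rangle=\iint|s-t|^{-\beta}\,\mu(ds)\,\mu'(dt).$$

A *step function* will be non-negative and compactly supported, and is identified with the measure of which it is the density. Let $R$ be the Hermite process of rank $m$ and index $1-\beta/2$, normalized so that $J(\varphi)=\int\varphi\,dR$ has variance $\|\varphi\|^2$. The map $J$ extends by isometry to $\mathcal M$. In particular $J(1_{[0,1]})=C_\beta Y_m^*$, where $C_\beta^2=2/\{(1-\beta)(2-\beta)\}$ and $Y_m^*$ is the standardized Hermite variable of rank $m$.

A *frame* is a sequence of integer intervals $I_n=(t_n,t_n+\ell_n]$ with $\ell_n\to\infty$. Two frames are *separated* if $D_n/\min(\ell_n,\ell_n')\to\infty$, where $D_n$ is the length of the shortest interval containing both $I_n$ and $I_n'$. A frame has the *profile* $(\mu^1,\dots,\mu^l)$ if, for each $a$,

$$\gamma^{1/2}(\ell_n)\sum_iu_{ni}^a\,\delta_{(i-t_n)/\ell_n}\longrightarrow\mu^a\quad\text{vaguely}. \tag{2.1}$$

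Given an empty, finite or countable family of pairwise separated frames with profiles, put

$$\eta_h=\sup\ \limsup_n\ \max_a\ u_n^a(I_n)\,\gamma^{1/2}(|I_n|).$$

The supremum is over all frames, along any subsequence, that are separated from the first $h$ members of the family, or from all of them if there are fewer than $h$. The family is *complete* if $\eta_h\to0$ as $h\to\infty$.

**Theorem 1.** *Suppose that $\mathbb C_1$–$\mathbb C_3$ hold.*

(i) *Every sequence of sample sizes has a subsequence along which a complete family exists and the covariance matrix of $\mathbf T_n$ converges.*

(ii) *Suppose that, along some sequence of sample sizes, there is a complete family with profiles $(\mu_j^1,\dots,\mu_j^l)$, $j=1,2,\dots$, and the covariance matrix of $\mathbf T_n$ tends to $\Sigma$. Then $\sum_j\|\mu_j^a\|^2<\infty$ and, along this sequence,*

$$\mathbf T_n\xrightarrow{\mathcal D}\mathbf N+\sum_j\big(e_1J_j(\mu_j^1),\dots,e_lJ_j(\mu_j^l)\big). \tag{2.2}$$

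*Here $J_1,J_2,\dots$ are independent copies of $J$, and $\mathbf N$ is a centred normal vector, independent of them, with covariances $\Sigma_{aa'}-e_ae_{a'}\sum_j\langle\mu_j^a,\mu_j^{a'}\rangle$.*

Thus no variance is lost in the limit. For $l=1$, every limit point of $\operatorname{sign}(e)\,T_n$ belongs to the class $\mathcal L$ of the laws of

$$\sigma N+\sum_{j\geq1}J_j(\mu_j),\qquad \mu_j\in\mathcal M,\qquad \sigma^2+\sum_{j\ge1}\|\mu_j\|^2=1,$$

where $N$ is standard normal and independent of the $J_j$.

**Theorem 2.** *Suppose that $l=1$ and $\mathbb C_1$–$\mathbb C_3$ hold. If $m=1$, then $T_n\xrightarrow{\mathcal D}N$ for every design. If $m\ge2$, then $T_n\xrightarrow{\mathcal D}N$ if and only if*

$$\frac{\max_I\big(\sum_{i\in I}w_{ni}\big)^2\gamma(|I|)}{\sum_{i,i'}w_{ni}w_{ni'}\gamma(|i-i'|)}\longrightarrow0. \tag{2.3}$$

Restricted to intervals with one element, (2.3) is the classical requirement that no single weight should matter. Under long-range dependence the same must be required of intervals of all lengths, and nothing more is needed.

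**Theorem 3.** *Suppose that $l=1$ and $\mathbb C_1$–$\mathbb C_3$ hold. Suppose also that the number $n_+$ of positive weights satisfies $n_+=o(n)$ and $\liminf W_n/n_+>0$. Then, for every law in $\mathcal L$, there are permutations $\pi_n$ such that $\operatorname{sign}(e)\,T_n$ converges to this law for the design $X_{n\pi_n(1)},\dots,X_{n\pi_n(n)}$.*

The design assumptions hold for the grid $i/n$ whenever $x\in(0,1)$, $K$ is a Riemann integrable density, $b_n\to0$ and $nb_n\to\infty$. Hence, with the design points, the bandwidth and the bias all held fixed, the order alone can produce any member of $\mathcal L$, and no other law.

We turn to the dichotomy. Put

$$\nu_n=nb_n^d,\qquad v_n^2=\nu_n^{-1}+\gamma(n),\qquad\lambda_n=\gamma(n)/v_n^2,\qquad \bar w_{ni}=\sum_aw_{ni}^a.$$

Small and large bandwidths are those for which $\lambda_n\to0$ and $\lambda_n\to1$, respectively. We need two further conditions.

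- $\mathbb C_4$: $\nu_n\to\infty$ and there are constants $\kappa,f_1,\dots,f_l>0$ such that $\nu_n^{-1}\sum_{i\le nt}w_{ni}^a\to tf_a$ for $0\le t\le1$, and $\nu_n^{-1}\sum_i(w_{ni}^a)^2\to\kappa^2f_a$.
- $\mathbb C_5$: $\lim_{\epsilon\downarrow0}\limsup_nA_n(\epsilon)=0$, where $A_n(\epsilon)=(\nu_nv_n)^{-2}\sum_{0<|i-i'|\le\epsilon n}\bar w_{ni}\bar w_{ni'}\gamma(|i-i'|)$.

**Theorem 4.** *Suppose that $\mathbb C_1$, $\mathbb C_2$ and $\mathbb C_4$ hold and $\lambda_n\to\lambda\in[0,1]$. If $\mathbb C_5$ holds, then*

$$\Big(\frac{\hat g_n(x_a)-E\hat g_n(x_a)}{v_n}\Big)_{a=1}^l\xrightarrow{\mathcal D}\Big(\sqrt\lambda\,C_\beta e_aY_m^*+\sqrt{1-\lambda}\,\sigma_aN_a\Big)_{a=1}^l, \tag{2.4}$$

*where $\sigma_a^2=\kappa^2E\{G^2(Z,x_a)\}/f_a$, the $N_a$ are standard normal, and $Y_m^*,N_1,\dots,N_l$ are independent. Conversely, if $l=1$ and $r(i)>0$ for all $i$, then (2.4) implies $\mathbb C_5$.*

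The cases $\lambda=1$, $\lambda=0$ and $0<\lambda<1$ give the limits in Theorems 1, 2 and 3 of Csörgő and Mielniczuk (1999). Their results allow different ranks at different points. Their last two also dispense with the lower bound on the rank near $x_a$, at the price of differentiability of $G$ in $x$. We treat neither of these variants, nor kernels that change sign.

## 3. Ordered, random and quasi-random designs: a comparative discussion

Since $\mathcal E(w_n)\ge\max\{\sum_iw_{ni}^2,\ W_n^2\gamma(n)\}$, no reordering of a design satisfying $\mathbb C_4$ gives a variance of smaller order than $v_n^2$. In this sense the random design is as good as any. However, the order of the variance does not determine the law. To see this, take the grid $i/n$, a uniform kernel, small bandwidths and $m\ge2$.

First, visit $n'$ of the $n_+$ points in the window consecutively, where $n'^2\gamma(n')\asymp n_+$, and spread the others evenly over the second half of the period of observation. Then $\mathcal E(w_n)\asymp n_+\asymp\Lambda^2(w_n)$. The estimator converges at the rate for independent errors, yet it is not asymptotically normal.

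Second, visit the window in $k_n$ equally spaced runs of nearly equal length, where $k_n\to\infty$ so slowly that $\gamma(n_+/k_n)/k_n\gg v_n^2$. Then $\mathcal E(w_n)\ge c\,n_+^2\gamma(n_+/k_n)/k_n$, while $\Lambda^2(w_n)\le C\{(n_+/k_n)^2\gamma(n_+/k_n)+n_+^2\gamma(n)\}$. The estimator is asymptotically normal, although its variance is of larger order than $v_n^2$.

Conditions $\mathbb C_4$ and $\mathbb C_5$ involve at most two design points at a time. This has the following consequence.

**Theorem 5.** *Suppose that $\mathbb C_1$ and $\mathbb C_2$ hold, $\int K=1$, $\nu_n\to\infty$ and $\lambda_n\to\lambda$. Let $X_{ni}=X_i$ be random vectors, independent of $\{Z_i\}$, with a common density $f$ that is positive and continuous at each $x_a$. Suppose that $(X_i,X_{i'})$ has a density $f_{ii'}$ for $i\neq i'$ and that, for a neighbourhood $U$ of $\{x_1,\dots,x_l\}$,*

$$\sup_{i\ne i'}\sup_{U\times U}f_{ii'}<\infty,\qquad\sum_{1\le i\ne i'\le n}\sup_{x,y\in U}|f_{ii'}(x,y)-f(x)f(y)|=o(n^2).$$

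*Then (2.4) holds with $f_a=f(x_a)$, $\kappa^2=\int K^2$, and the expectation taken conditionally on the design.*

In particular, pairwise independence of the design points is enough, although it is not enough for the ordinary central limit theorem (Janson 1988). In that case the bias bound (4.2) of Csörgő and Mielniczuk (1999) also remains valid, because it is a second-moment calculation. So, under their smoothness and symmetry assumptions on $g$, $f$ and $K$, one may centre at $g(x_a)$ whenever $b_n^2=o(v_n)$. Their Theorem 1\* also allows dependent designs, but only for large bandwidths and for errors that do not depend on $x$.

Randomness is not needed at all. For irrational $\theta$, let $\tau\in[1,\infty]$ be its *type*, the supremum of all $t$ such that $\liminf_{q\to\infty} q^t\operatorname{dist}(q\theta,\mathbb Z)=0$.

**Theorem 6.** *Let $d=1$, $X_{ni}=i\theta\bmod1$ and $x_1,\dots,x_l\in(0,1)$. Suppose that $\mathbb C_1$ and $\mathbb C_2$ hold and that $K$ is a Riemann integrable density.*

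(i) *Let $\tau<1/(1-\beta)$, let $b_n\ge n^{-\delta}$ for some $\delta<1/\tau$, and let $x_a-x_{a'}\notin\theta\mathbb Z+\mathbb Z$ for $a\ne a'$. Then $\mathbb C_4$ and $\mathbb C_5$ hold with $f_a=1$ and $\kappa^2=\int K^2$. Hence (2.4) holds whenever $\lambda_n\to\lambda$.*

(ii) *Let $\tau>1/(1-\beta)$, $l=1$ and $b_n=n^{-\delta}$, with $\delta$ in a sufficiently small neighbourhood of $1-\beta$. Then there is a sequence of sample sizes along which $\operatorname{var}\hat g_n(x)/v_n^2\to\infty$ and, if $m\ge2$, $T_n$ has no normal limit point.*

The critical bandwidth is $n^{-(1-\beta)}$, up to a slowly varying factor, so both parts cover bandwidths on either side of it. Almost every $\theta$ has type 1, and so does the golden ratio. For such $\theta$, part (i) applies to every $b_n\to0$ that exceeds some power $n^{-\delta}$ with $\delta<1$. We do not treat the boundary case $\tau=1/(1-\beta)$.

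## 4. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, and subscripts show their dependence on auxiliary parameters. We use the uniform convergence theorem for regularly varying functions, Karamata's relation $\sum_{k\le t}\gamma(k)\sim t\gamma(t)/(1-\beta)$, and Potter's bounds

$$cA^{-\beta_2}\le\gamma(At)/\gamma(t)\le CA^{-\beta_1},\qquad A,t\ge1, \tag{4.1}$$

with fixed $0<\beta_1<\beta<\beta_2<1$ (Bingham *et al.* 1987).

Clearly $\Lambda^2(|u|)\le\mathcal E(u)$. Hence, if $\mathcal E(u)\le B$, then for all $i$ and $t\ge1$,

$$\sum_{i':|i-i'|\le t}|u_{i'}|\le C\sqrt B\,\gamma^{-1/2}(t),\qquad\sum_{i':|i-i'|\ge t}|u_{i'}|\gamma(|i-i'|)\le C\sqrt B\,\gamma^{1/2}(t). \tag{4.2}$$

The second bound follows from the first and (4.1) by summing over dyadic annuli.

Represent $Z_i$ as the Wiener integral of $h_i$, and put

$$F_k(u)=(k!)^{-1/2}\sum_iu_iH_k(Z_i),\qquad\Phi_k(u)=\sum_iu_ih_i^{\otimes k}.$$

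Then $F_k(u)$ is the $k$-fold Wiener–Itô integral of $(k!)^{-1/2}\Phi_k(u)$, and $\operatorname{cov}\{F_k(u),F_k(v)\}=\sum u_iv_{i'}r^k(i-i')$. Given a frame and a step function $\varphi$, define the sequence

$$\varphi_n(i)=\frac{\varphi((i-t_n)/\ell_n)}{\ell_n\gamma^{1/2}(\ell_n)}.$$

We rely on the following known facts.

**(A)** $F_m(\varphi_n)\xrightarrow{\mathcal D}J(\varphi)$, jointly for finitely many step functions in one frame (Dobrushin and Major 1979; Taqqu 1979).

**(B)** A vector of multiple integrals of a fixed order $k$ with convergent covariances is asymptotically normal if each of its kernels satisfies $\|f_n\otimes_pf_n\|\to0$ for $1\le p<k$. A non-zero multiple integral of order $k\ge2$ is not normal (Nualart and Peccati 2005; Peccati and Tudor 2005).

**(C)** Consider finitely many vectors, each consisting of multiple integrals of one fixed order and each converging in law. Suppose that all contractions of order $p\ge1$ between kernels from different vectors tend to zero. Then the vectors converge jointly to independent limits (Nourdin *et al.* 2016, Proposition 1.6). This is stated there for unit variances. Bounded variances suffice, since along subsequences we may discard the components whose variance tends to zero and normalize the rest.

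**(D)** The form $\langle\cdot,\cdot\rangle$ is an inner product on $\mathcal M-\mathcal M$, measures in $\mathcal M$ have no atoms, and step functions are dense in $\mathcal M$ (Landkof 1972, Chapter I). Moreover, for real intervals $I$,

$$|\mu(I)-\mu'(I)|\le C|I|^{\beta/2}\|\mu-\mu'\|. \tag{4.3}$$

This follows by the Cauchy–Schwarz inequality from $\|\mu-\mu'\|^2=c\int|\hat\mu-\hat\mu'|^2|\xi|^{\beta-1}d\xi$ and $\int|\hat1_I|^2|\xi|^{1-\beta}d\xi=C|I|^\beta$.

**Lemma 1.** *If $u\ge0$, then $c\,\mathcal E(u)\le\operatorname{var}F_m(u)\le\mathcal E(u)$. Consequently $\mathcal E(u+v)\le C\{\mathcal E(u)+\mathcal E(v)\}$ for all real $u,v$.*

**Proof.** The upper bound is clear. For the lower bound, choose $i_0$ such that $r^m(i)\ge\gamma(|i|)/2$ for $|i|\ge i_0$, and put $\rho(i)=M^{-2}\sum_{p,q=1}^Mr^m(i+p-q)$.

If $|i|\ge M+i_0$, all terms of this sum are positive. Otherwise, for $M\ge i_0$, all but at most $2i_0M$ of them are at least $\gamma(3M)/2$. Since $M\gamma(3M)\to\infty$, we can fix $M$ so that $\rho$ is everywhere positive. As $\rho(i)\sim\gamma(|i|)$, it follows that $\rho(i)\ge c\gamma(|i|)$ for all $i$.

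Now $\sum u_iu_{i'}\rho(i-i')$ is the variance of the average of $M$ time shifts of $F_m(u)$, and so does not exceed $\operatorname{var}F_m(u)$. The last assertion follows by applying the two bounds to $|u|+|v|$. $\square$

By Mehler's formula, if the functions $G_i$ are centred, have rank at least $m$ and satisfy $E\{G_i^2(Z)\}\le\delta^2$, then $\operatorname{var}\{\sum u_iG_i(Z_i)\}\le\delta^2\mathcal E(u)$. Write $G_a=G(\cdot,x_a)$. Conditions $\mathbb C_1$, $\mathbb C_2$ and Lemma 1 now give

$$(s_n^a)^2\asymp\mathcal E(w_n^a),\qquad E\Big[\Big\{T_n^a-\sum_iu_{ni}^aG_a(Z_i)\Big\}^2\Big]\to0. \tag{4.4}$$

Thus $\mathcal E(u_n^a)\le B$ for some constant $B$, and $\max_iu_{ni}^a\to0$ by $\mathbb C_3$. We also note that the covariance of $G_a(Z_i)$ and $G_{a'}(Z_{i'})$ is bounded in absolute value by $C\gamma(|i-i'|)$, and that

$$\operatorname{cov}\{G_a(Z_i),G_{a'}(Z_{i'})\}\sim e_ae_{a'}\gamma(|i-i'|)\quad\text{as }|i-i'|\to\infty. \tag{4.5}$$

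The next lemma is the key estimate. It allows weights of both signs.

**Lemma 2.** *Let $u_n$ be real sequences with $\mathcal E(u_n)\le B$ and $\max_i|u_{ni}|\to0$, and let $1\le p<k$. Then $\|\Phi_k(u_n)\otimes_p\Phi_k(u_n)\|\to0$ if $k>m$. The same is true for $k=m$ if $\Lambda(u_n)\to0$.*

**Proof.** Omitting $n$, the squared norm equals

$$\sum_{i_1,\dots,i_4}u_{i_1}u_{i_2}u_{i_3}u_{i_4}\,\Pi,\qquad\Pi=(r_{12}r_{34})^{k-p}(r_{13}r_{24})^p,$$

where $r_{st}=r(i_s-i_t)$. Put $\Delta_{st}=\max(1,|i_s-i_t|)$ and $\gamma_{st}=\gamma(\Delta_{st})$. We call $\Delta_{12},\Delta_{24},\Delta_{34},\Delta_{13}$ the *sides* of the quadruple, and write $\Delta=\Delta_{34}$. With $P=\gamma_{12}\gamma_{34}$ and $P'=\gamma_{13}\gamma_{24}$,

$$|\Pi|\le P^{(k-p)/m}P'^{\,p/m}\le P^{1-p/k}P'^{\,p/k}.$$

A quadruple is *balanced* if all its sides lie in $[\Delta/M,M\Delta]$.

*Unbalanced quadruples.* If $\min(P,P')\le\delta\max(P,P')$, then $|\Pi|\le\delta^{1/k}(P+P')$. Such quadruples contribute at most $2\delta^{1/k}B^2$.

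For the other unbalanced quadruples, $\delta<P/P'<1/\delta$, the longest side exceeds $M$ times the shortest, and $|\Pi|\le\delta^{-1}\min(P,P')$. These conditions and this bound are invariant under the eight symmetries of the cycle $1,2,4,3$. At the cost of a factor 8, we may therefore assume that $\Delta$ is the shortest side and that $\Delta_{13}\ge\Delta_{24}$, and use the bound $\delta^{-1}P$.

The triangle inequality gives $\Delta_{12}\le3\Delta_{13}$, so that $\gamma_{13}\le C\gamma_{12}$. Then $P'>\delta P$ yields $\gamma_{24}\ge c\delta\gamma(\Delta)$, and (4.1) gives $\Delta_{24}\le C_\delta\Delta$. Consequently $\Delta_{13}\le\Delta_{12}+(C_\delta+1)\Delta$. Since some side exceeds $M\Delta$, we conclude that $\Delta_{12}\ge M\Delta/2$ once $M$ is large.

By (4.2), summation over $i_1$ now gives at most $C\sqrt B\gamma^{1/2}(M\Delta/2)$, and then summation over $i_2$ gives at most $C_\delta\sqrt B\gamma^{-1/2}(\Delta)$. Summing over $i_3,i_4$ against the remaining factor $\gamma_{34}$, we obtain the bound $C_\delta B^2M^{-\beta_1/2}$.

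*Balanced quadruples with $\Delta\le T$.* There are at most $C_{M,T}$ choices of $(i_1,i_2)$ for each $(i_3,i_4)$, and $|\Pi|\le\gamma_{34}/\gamma(T)$. The contribution is at most $C_{M,T}B\max_iu_i^2$, which tends to zero.

*Balanced quadruples with $\Delta>T>M$.* Here $|\Pi|\le C_M\gamma^{2k/m}(\Delta)$. Applying the first bound in (4.2) to $i_1$ and $i_2$, we see that the sum of the absolute values of the terms is at most $C_MB^2\gamma^{2(k-m)/m}(T)$. For $k>m$ this tends to zero as $T\to\infty$.

Let $k=m$. By the same bound and the uniform convergence theorem, we may replace $\Pi$ by

$$\gamma^2(\Delta)\,(\Delta_{12}/\Delta)^{-\alpha(m-p)}(\Delta_{13}/\Delta)^{-\alpha p}(\Delta_{24}/\Delta)^{-\alpha p},$$

with a total error that tends to zero as $T\to\infty$, uniformly in $n$. For fixed $i_2,i_3,i_4$, the admissible values of $i_1$ form at most four intervals of length at most $2M\Delta$. On each of them, the product of the two factors involving $i_1$ has supremum and total variation at most $C_M$. Summation by parts therefore bounds the sum over $i_1$ by $C_M\Lambda(u)\gamma^{-1/2}(\Delta)$. The sum over $i_2$ gives at most $C_M\sqrt B\gamma^{-1/2}(\Delta)$, so the whole contribution is at most $C_MB^{3/2}\Lambda(u)$.

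It remains to let $n\to\infty$, $T\to\infty$, $M\to\infty$ and $\delta\downarrow0$, in this order. $\square$

**Lemma 3.** *Let $\varphi$ and $\psi$ be step functions.*

(a) *In any frame, $\mathcal E(\varphi_n)\to\|\varphi\|^2$. If $u_n\ge0$, $\mathcal E(u_n)\le B$ and (2.1) holds for $u_n$ with limit $\mu$, then $\mu\in\mathcal M$ and $\operatorname{cov}\{F_m(u_n),F_m(\varphi_n)\}\to\langle\mu,\varphi\rangle$.*

(b) *If $\varphi_n$ and $\psi_n'$ are formed in separated frames $I_n$ and $I_n'$, then*

$$\mathcal E(\varphi_n,\psi_n')\to0,\qquad\varphi_n(I_n')\gamma^{1/2}(|I_n'|)\to0,\qquad\|\Phi_m(\varphi_n)\otimes_p\Phi_m(\psi'_n)\|\to0\quad(1\le p\le m).$$

**Proof.** (a) The ratios $\gamma(\ell_n|s-t|)/\gamma(\ell_n)$ converge to $|s-t|^{-\beta}$ uniformly on compact sets off the diagonal. Together with Karamata's relation, which controls the region near the diagonal, this gives the first assertion. It also gives $\|\mu\|^2\le B$ by Fatou's lemma.

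Let $\mu_n$ be the measure on the left of (2.1). The covariance equals $\int U_n\,d\mu_n$, where

$$U_n\Big(\frac{i-t_n}{\ell_n}\Big)=\frac1{\ell_n\gamma(\ell_n)}\sum_{i'}\varphi\Big(\frac{i'-t_n}{\ell_n}\Big)r^m(i-i').$$

For the same reasons, $U_n(s)$ approaches the continuous function $\int\varphi(t)|s-t|^{-\beta}dt$ uniformly on bounded sets. For large $|s|$ we have $|U_n(s)|\le C\gamma(\ell_n|s|)/\gamma(\ell_n)$. By (4.2) and (4.1), the region $|s|>A$ therefore contributes at most $C\sqrt BA^{-\beta_1/2}$, and the claim follows.

(b) For the first assertion we may assume that $\ell_n\le\ell_n'$. Take $i$ in the support of $\varphi_n$, and average $\gamma(|i-i'|)$ over an interval of length $C\ell_n'$ that contains the support of $\psi_n'$. The average is at most $C\gamma(D_n)$. Indeed, this follows from Karamata's relation if $D_n$ is at most a large constant times $\ell_n'$, and from $|i-i'|\ge D_n/2$ otherwise. Hence

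$$\mathcal E(\varphi_n,\psi_n')\le\frac{C\gamma(D_n)}{\{\gamma(\ell_n)\gamma(\ell_n')\}^{1/2}}\le C\Big\{\frac{\gamma(D_n)}{\gamma(\ell_n)}\Big\}^{1/2}\to0.$$

The second quantity is at most $\mathcal E(\varphi_n,\psi_n')$ with $\psi=1_{(0,1]}$. By Hölder's inequality, the square of the third is at most $\{\mathcal E(\varphi_n)\mathcal E(\psi_n')\}^{1-p/m}\,\mathcal E^{2p/m}(\varphi_n,\psi_n')$. $\square$

By (A), (C) and Lemma 3(b), if $\varphi_{jn}$ is formed from $\varphi_j$ in the $j$th of $h$ pairwise separated frames, then

$$\sum_{j\le h}F_m(\varphi_{jn})\xrightarrow{\mathcal D}\sum_{j\le h}J_j(\varphi_j), \tag{4.6}$$

and this holds jointly for finitely many such sums.

**Proof of Theorem 1.** Suppose that $h$ pairwise separated frames have profiles $\mu_j^a$. Expanding the variance of $F_m(u_n^a)-\sum_jF_m(\varphi_{jn})$ and using Lemma 3, we get $2\sum_j\langle\mu_j^a,\varphi_j\rangle-\sum_j\|\varphi_j\|^2\le B$. Letting $\varphi_j\to\mu_j^a$ gives

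$$\sum_{j\le h}\|\mu_j^a\|^2\le B. \tag{4.7}$$

(i) Suppose that $h\ge0$ frames have been chosen along a subsequence, and compute $\eta_h$ along it. If $\eta_h=0$, stop. Otherwise there are an index $a$, a further subsequence, and a frame separated from the previous ones, such that $u_n^a(I_n)\gamma^{1/2}(|I_n|)\ge\eta_h/2$. By (4.2), the measures in (2.1) are locally bounded, so we may assume that this frame has a profile. Then

$$\|\mu_{h+1}^a\|\ge\mu_{h+1}^a([0,1])\ge\eta_h/2.$$

If the procedure never stops, (4.7) gives $\sum_h\eta_h^2\le4lB$. Passing to a subsequence does not increase $\eta_h$, so the family is complete along the diagonal subsequence. One more extraction makes the covariance matrices converge.

(ii) By adding remote frames with zero profile, we may assume that the family is infinite. The series in (2.2) converges in mean square by (4.7). For each $h$, choose step functions $\varphi_j^{a,h}$, $j\le h$, with $\|\varphi_j^{a,h}-\mu_j^a\|\le h^{-2}$. Form each of them in its own frame, and put

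$$z_n^{a,h}=\sum_{j\le h}\varphi_{jn}^{a,h},\qquad y_n^{a,h}=u_n^a-z_n^{a,h}.$$

Fix $h$ and let $n\to\infty$. Then $\max_i|y_{ni}^{a,h}|\to0$. By Lemmas 1 and 3 and (4.7), the upper limits of $\mathcal E(z_n^{a,h})$ and $\mathcal E(y_n^{a,h})$ are bounded uniformly in $h$, and

$$\operatorname{cov}\{F_m(z_n^{a,h}),F_m(z_n^{a',h})\}\to\sum_{j\le h}\langle\varphi_j^{a,h},\varphi_j^{a',h}\rangle,$$

$$\operatorname{cov}\{F_m(y_n^{a,h}),F_m(z_n^{a',h})\}\to\sum_{j\le h}\langle\mu_j^a-\varphi_j^{a,h},\varphi_j^{a',h}\rangle=O(1/h).$$

We claim also that

$$\limsup_n\Lambda(y_n^{a,h})\le\eta_h+Ch^{-2}. \tag{4.8}$$

Take intervals $I_n$ that attain $\Lambda(y_n^{a,h})$, along a subsequence that attains the upper limit. After a further extraction, one of three cases occurs.

1. The lengths $|I_n|$ are bounded. Then the limit is zero.
2. The intervals form a frame separated from the first $h$ frames. Then the limit is at most $\eta_h$, by Lemma 3(b).
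3. In the coordinates of the $j$th frame, for some $j\le h$, the intervals converge to a bounded non-degenerate interval $I$. Then they are separated from the other $h-1$ frames. By Lemma 3(b) and (4.3), the limit is $|(\mu_j^a-\varphi_j^{a,h})(I)|\,|I|^{-\beta/2}\le Ch^{-2}$.

This proves (4.8).

Now let $h=h_n\to\infty$ sufficiently slowly, and write $z_n^a$ and $y_n^a$ for the resulting sequences. By (4.6) and the preceding relations,

$$\{F_m(z_n^a)\}_{a=1}^l\xrightarrow{\mathcal D}\Big\{\sum_jJ_j(\mu_j^a)\Big\}_{a=1}^l,$$

with convergence of the covariances. Furthermore, $F_m(y_n^a)$ and $F_m(z_n^{a'})$ are asymptotically uncorrelated, $\mathcal E(y_n^a)$ is bounded, $\max_i|y_{ni}^a|\to0$ and $\Lambda(y_n^a)\to0$.

By (4.4), $T_n^a$ differs from $e_aF_m(z_n^a)+V_n^a$ by a term that tends to zero in mean square, where

$$V_n^a=e_aF_m(y_n^a)+\sum_{k>m}\frac{c_k(x_a)}{\sqrt{k!}}F_k(u_n^a).$$

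The covariances of $(V_n^a)_a$ converge to those claimed for $\mathbf N$. The terms with $k>k_0$ have total variance at most $B\sum_{k>k_0}c_k^2(x_a)/k!$, uniformly in $n$. It therefore suffices to prove that the finitely many vectors

$$\{F_m(z_n^a)\}_a,\qquad\{F_m(y_n^a)\}_a,\qquad\{F_k(u_n^a)\}_a\quad(m<k\le k_0)$$

are asymptotically independent, and that all but the first are asymptotically normal. We may do so along subsequences on which their covariances converge.

Normality follows from Lemma 2 and (B). For independence, let $f_n$ and $f_n'$ be kernels from different vectors, of orders $k\ge k'$, labelled so that $f_n$ does not come from the first vector. For $1\le p\le k'$ with $p<k$,

$$\|f_n\otimes_pf_n'\|^2=\langle f_n\otimes_{k-p}f_n,\ f_n'\otimes_{k'-p}f_n'\rangle\le\|f_n\otimes_{k-p}f_n\|\,\|f_n'\|^2\to0,$$

by Lemma 2. The only remaining case is $p=k=k'=m$, where the contraction is the covariance of $F_m(y_n^a)$ and $F_m(z_n^{a'})$. Thus (C) applies, and (2.2) follows. $\square$

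**Proof of Theorem 2.** If $m=1$, every $J_j(\mu_j)$ is normal, so every limit point of $T_n$ is standard normal by Theorem 1.

Let $m\ge2$. By (4.4), condition (2.3) is equivalent to $\Lambda(u_n)\to0$. If this holds, the empty family is complete, and Theorem 1(ii) applies.

If it fails, then $\Lambda(u_n)\ge c$ along a subsequence. Since $\max_iu_{ni}\to0$, the maximizing intervals form a frame, and so $\eta_0>0$. The construction in the proof of Theorem 1(i) then yields $\mu_1\ne0$. The variable $J_1(\mu_1)$ is a non-zero element of the $m$th Wiener chaos, so it is not normal by (B). By Cramér's decomposition theorem, neither is the limit in (2.2). $\square$

**Proof of Theorem 3.** We may assume that $e>0$. We first obtain the law of $J(\varphi)$ for a step function $\varphi$ with $\|\varphi\|=1$.

Put $A=\int\varphi$ and $\ell_n=\lceil2n_+\max\varphi/A\rceil$. Let $q_k$ be the quantile of order $(k-\frac12)/n_+$ of the density $\varphi/A$, for $k=1,\dots,n_+$. The integers $\lfloor\ell_nq_k\rfloor$ are distinct and span an interval of length $O(n_+)=o(n)$. After a shift by a suitable $t_n$, they lie in $[1,n]$.

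Arrange the positive weights so that the sum of the first $k$ always differs from $kW_n/n_+$ by at most $\sup K$. This is achieved by taking next a weight at least equal to the mean when the sum lags behind, and one at most equal to the mean otherwise. Visit the corresponding design points at the chosen times, and the other points at the remaining times. Then

$$\sum_i\frac{w_{ni}}{W_n}\,\delta_{(i-t_n)/\ell_n}\to\frac\varphi A\quad\text{weakly},\qquad\frac{w_{ni}}{W_n}\le\frac C{\ell_n}.$$

By Karamata's relation, the pairs with $|i-i'|\le\epsilon\ell_n$ contribute at most $C\epsilon^{1-\beta}W_n^2\gamma(\ell_n)$ to $\mathcal E(w_n)$ for large $n$. Hence (4.4) and (4.5) give $s_n^2\sim e^2W_n^2\gamma(\ell_n)/A^2$. The frame $(t_n,t_n+\ell_n]$ thus has the profile $\varphi/e$. Since $u_n\le\psi_n$ for a fixed step function $\psi$, Lemma 3(b) shows that this frame forms a complete family. The normal term in (2.2) has variance $1-\|\varphi\|^2=0$, so $T_n\xrightarrow{\mathcal D}J(\varphi)$.

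Next we show that these laws are dense in $\mathcal L$. Given step functions $\varphi_1,\dots,\varphi_h$, put $\varphi^{(k)}=\sum_j\varphi_j(\cdot-jk)$. Then $\|\varphi^{(k)}\|^2\to\sum_j\|\varphi_j\|^2$ as $k\to\infty$. By (A), we can choose integers $\ell_k\to\infty$ such that the law of $F_m(\varphi_k^{(k)})$, formed in the frame $(0,\ell_k]$, is within $1/k$ of that of $J(\varphi^{(k)})$ in the Lévy metric. The frames $(jk\ell_k,jk\ell_k+\ell_k]$, $j\le h$, are pairwise separated, so (4.6) gives

$$J(\varphi^{(k)})\xrightarrow{\mathcal D}\sum_{j\le h}J_j(\varphi_j).$$

Sums of this form approximate $\sum_jJ_j(\mu_j)$ in mean square. They also approximate an additional independent term $\sigma N$, by the classical central limit theorem applied to $\sum_{j\le h}J_j(\sigma h^{-1/2}\varphi)$ with $\|\varphi\|=1$. The variances converge in each approximation, so density follows after normalization. A diagonal choice of the permutations completes the proof. $\square$

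**Proof of Theorem 4.** Put $\tilde u_n^a=w_n^a/(\nu_nv_n)$. By $\mathbb C_4$ and the uniform convergence theorem,

$$\sum_i(\tilde u_{ni}^a)^2\to(1-\lambda)\kappa^2f_a,$$

$$\sum_{|i-i'|>\epsilon n}\tilde u_{ni}^a\tilde u_{ni'}^{a'}\gamma(|i-i'|)\to\lambda f_af_{a'}\iint_{\substack{s,t\in[0,1]\\|s-t|>\epsilon}}|s-t|^{-\beta}ds\,dt. \tag{4.9}$$

The windows around different points are disjoint for large $n$. Thus, under $\mathbb C_5$, relations (4.4), (4.5) and (4.9) show that the covariances of the left side of (2.4) converge to those of the right side. In particular, $s_n^a/(\nu_nv_n)$ has a positive finite limit, and we may compute profiles with $\tilde u_n^a$ in place of $u_n^a$.

The frame $(0,n]$ has the profile $\sqrt\lambda f_a1_{[0,1]}$. We check that it forms a complete family. Let $I_n$ be separated from it and meet $(0,n]$. Along a subsequence, either $|I_n|/n\to\infty$ or $|I_n|/n\to0$. In the first case,

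$$\tilde u_n^a(I_n)\gamma^{1/2}(|I_n|)\le C\{\gamma(|I_n|)/\gamma(n)\}^{1/2}\to0.$$

In the second case, for every $\epsilon>0$ and large $n$,

$$\{\tilde u_n^a(I_n)\}^2\gamma(|I_n|)\le A_n(\epsilon)+C\gamma(|I_n|),$$

and so the left side tends to zero by $\mathbb C_5$. Since $W_n^a/\nu_n\to f_a$, Theorem 1(ii) gives (2.4).

Conversely, let $l=1$ and suppose that (2.4) holds. The left side of (2.4) is a deterministic multiple of $T_n$, and every limit point of $T_n$ has variance 1. Hence the variance of the left side converges to that of the right side. By (4.4), (4.5) and (4.9), the diagonal terms and those with $|i-i'|>\epsilon n$ account for all of this limit as $\epsilon\downarrow0$. If $r>0$, then

$$\operatorname{cov}\{G(Z_i,x),G(Z_{i'},x)\}\ge e^2r^m(i-i')\ge c\gamma(|i-i'|),$$

so the remaining terms add up to at least $cA_n(\epsilon)$. This gives $\mathbb C_5$. $\square$

**Proof of Theorem 5.** The sums in $\mathbb C_4$, divided by $\nu_n$, have expectations that converge to the stated limits. Their variances are at most

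$$\frac C{\nu_n}+\frac C{n^2}\sum_{i\ne i'}\sup_{x,y\in U}|f_{ii'}(x,y)-f(x)f(y)|\to0.$$

Thus $\mathbb C_4$ holds in probability. Next,

$$\limsup_nE\{A_n(\epsilon)\}\le C\limsup_n\frac{nb_n^{2d}\sum_{k\le\epsilon n}\gamma(k)}{\nu_n^2\gamma(n)}\le C\epsilon^{1-\beta}.$$

By (4.9), $A_n(\epsilon)-A_n(\epsilon')$ converges in probability for $0<\epsilon'<\epsilon$. Letting $\epsilon'\downarrow0$, we find that $A_n(\epsilon)$ converges in probability to a constant of order at most $\epsilon^{1-\beta}$.

Every subsequence therefore has a further subsequence along which these limits hold almost surely for all rational $t$ and $\epsilon$. By monotonicity, $\mathbb C_4$ and $\mathbb C_5$ then hold along it for almost every design. Apply Theorem 4 conditionally on the design, and use dominated convergence. $\square$

**Proof of Theorem 6.** Write $b=b_n$.

(i) Let $q$ be the denominator of a convergent of $\theta$. Any $q$ consecutive design points lie within $1/q$ of the respective points of a shifted grid of mesh $1/q$. Hence $qh+O(1)$ of them fall in any arc of length $h$, and among $y$ consecutive design points the number in the arc is

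$$yh+O(y/q+qh+1). \tag{4.10}$$

Choose $\tau'$ with $\tau<\tau'<\min\{1/\delta,1/(1-\beta)\}$. Successive denominators $q_-<q$ satisfy $\operatorname{dist}(q_-\theta,\mathbb Z)<1/q$, and so $q\le Cq_-^{\tau'}$.

Given $T$, choose them so that $q_-<T/b\le q$. Then $q\le C(T/b)^{\tau'}=o(n)$. For $y\le n$ and $h\le2b$, the error in (4.10) is $O(nb/T)+o(nb)$. Since $T$ is arbitrary and $K$ is Riemann integrable, $\mathbb C_4$ follows.

For $\mathbb C_5$, take $T=1$. If $\bar w_{ni}\bar w_{n,i+k}>0$ with $k\geq1$, then $k\theta$ lies within $2b$ of some $x_a-x_{a'}$ modulo 1. Let $\mathcal K$ be the set of all $k\geq 1$ with the latter property. Its least element $k_0$ tends to infinity, by our assumption on the points and the irrationality of $\theta$.

Apply (4.10) first with $q_-$ and then with $q$. The number of elements of $\mathcal K$ up to $y$ is at most $C(y/q_-+1)$ for all $y$, and at most $Cyb$ for $y\ge q$. Summing over dyadic blocks and using (4.1), we obtain

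$$\sum_{k\in\mathcal K,\,k\le\epsilon n}\gamma(k)\le C\Big\{\gamma(k_0)+\frac{q\gamma(q)}{q_-}+b\epsilon n\gamma(\epsilon n)\Big\}.$$

The middle term is at most $Cq^{1-1/\tau'}\gamma(q)$, which tends to zero because $1-1/\tau'<\beta$. Multiply by $C\sum_i\bar w_{ni}=O(nb)$ and divide by $(\nu_nv_n)^2=nb+(nb)^2\gamma(n)$. This gives $\limsup_nA_n(\epsilon)\le C\epsilon^{1-\beta}$.

(ii) Choose $\tau'$ with $1/(1-\beta)<\tau'<\tau$. There are infinitely many reduced fractions $p/q$ with $\zeta:=|q\theta-p|\le q^{-\tau'}$. For each of them take $n=\lceil2/\zeta\rceil$, so that $q\le n^{1/\tau'}$. The inequalities

$$1/\tau'<\delta<1,\qquad\beta(1-\delta+1/\tau')<1-\delta$$

hold at $\delta=1-\beta$, and hence in a neighbourhood of it. They imply that $qb\to0$ and $nb\,\gamma(nbq)\to\infty$. Therefore $\gamma(nbq)/v_n^2\to\infty$.

Split the times $i\le n$ into residue classes modulo $q$. Since $i\theta=ip/q\pm i\zeta/q$, each class starts within $\zeta$ of its own point of the grid of mesh $1/q$. It then moves in steps of size $\zeta$ through a total distance asymptotic to $2/q$, all classes moving in the same direction.

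As $b=o(1/q)$, only a bounded number of classes meet the window, and at least one crosses it completely. Each class has at most $nb+1$ points in the window, and visits them at consecutive times of that class. For a complete crossing, the weights and their squares are Riemann sums of order $nb$. Hence $\mathbb C_3$ holds, $W_n\asymp nb$, and

$$\Lambda^2(w_n)\ge c(nb)^2\gamma(nbq).$$

On the other hand, Lemma 1 and (4.1) give

$$\mathcal E(w_n)\le Cnb\Big\{1+\sum_{1\le k\le nb}\gamma(kq)\Big\}\le C(nb)^2\gamma(nbq).$$

Thus $\operatorname{var}\hat g_n(x)\asymp\gamma(nbq)$, which is of larger order than $v_n^2$. Moreover, the ratio in (2.3) is bounded away from zero along these sample sizes, so for $m\ge2$ Theorem 2 excludes a normal limit point. $\square$
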